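# Quantum automated learning without time reversal: an optimal lower bound for black-box data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum automated learning (QAL) trains a quantum state by running the unitary that encodes an example forward, perturbing the label qubit, and running the unitary backward. When the examples are unknown physical evolutions, the backward run may be unavailable. Here, we determine the worst-case cost of doing without it. We construct binary classification tasks on $n$ qubits, with examples given as black-box unitaries, that satisfy the heavy-tail assumption of QAL. QAL learns them to accuracy 0.99 from an expected number of examples independent of $n$. We prove that a learner that runs each training example forward at most $R\le c\,2^n$ times, and the test example once, needs $\Omega(4^n/R)$ examples to reach accuracy 0.51, where $c>0$ is a constant. The learner may be adaptive and have unlimited quantum memory. The bound is tight, and the gap is the largest possible, since tomography learns every task with a constant heavy tail from $O(4^n)$ forward runs. The restriction on $R$ is necessary: for $R\ge 2^n-1$ a constant number of examples suffices, although $\Omega(2^n)$ runs are still required.

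## Introduction

Quantum learning algorithms differ in what they ask of their data. Variational methods evaluate a model on examples and adjust its parameters according to the predictions. Quantum automated learning, introduced by Ye, Geng, Han, Li, Duan and Deng [1], works differently. The model is a state, each example is a unitary $U(x)$, and a training step is an echo $U(x)^\dagger M_yU(x)$, in which $M_y$ damps the wrong label. If the loss spectrum has a heavy tail, a number of echoes independent of the system size yields a near-optimal model with constant probability [1]. A recent variant removes post-selection, and it also runs the data backward [2].

The inverse is free when $U(x)$ is a known circuit. However, QAL is also proposed for Hamiltonian data, and the evolution of a laboratory sample does not come with its inverse. Prediction needs only a forward run. It is therefore natural to ask whether training can be improved to need no more than that.

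Time reversal is known to help in other settings. It gives superpolynomial advantages in learning properties of dynamics, against learners without ancillas [3] or under cryptographic assumptions [4]. Without it, finding a preimage under a permutation of $d$ basis states takes $\Omega(\sqrt d)$ queries [5]. In large dimension, amplitude amplification loses its speedup [6], and so does quantum PAC learning [7]. Exponential separations are also known for properties of channels [8] and, with post-measurement states in place of the inverse, for properties of measurements [9].

The strongest related bound is due to Chen, Yu and Zhang: implementing $U^\dagger$ in dimension $d$ takes $\Omega(d^2)$ forward queries [10]. It does not answer our question, because a learner need not implement an inverse. It only needs one useful state, and under a heavy tail a constant fraction of the Hilbert space will do.

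In this paper, we show that this much weaker goal can still cost order $d^2$ forward runs, as long as no single example can be run order $d$ times. We are not aware of an earlier learning problem in which a constant number of echoes replaces the full cost of tomography.

## Forward-only learning

We consider binary classification on $n$ qubits and write $d=2^n$. A task is a distribution over examples $x$, each consisting of a unitary $U(x)$ and a label $y\in\{0,1\}$. Let $\Pi_y$ project the first qubit onto $|y\rangle$. A model $\rho$ predicts correctly with probability $\operatorname{Tr}(\rho P_x)$, where
$$P_x=U(x)^\dagger\Pi_yU(x).$$
Put $\bar P=\mathbb E P_x$, so that the loss Hamiltonian is $I-\bar P$. Following Ref. [1], a task is *$(\alpha,p)$-heavy-tailed* if at least a fraction $p$ of the eigenvalues of $I-\bar P$ are at most $\alpha$. At learning rate one, a QAL step applies $U(x)$, post-selects the correct label and applies $U(x)^\dagger$. It maps $\rho$ to $P_x\rho P_x$.

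An *$(N,R)$ forward-only learner* receives $N$ independent examples, each as a label and a black box for $U(x)$. It proceeds in two stages.

1. It runs each box at most $R$ times, with arbitrary quantum operations in between. Runs may be controlled. The next box may be chosen adaptively or in superposition, with a counter recording the runs of each box.
2. It runs the box of a fresh test example once, on a state of its choice. It then makes any measurement and guesses the label.

Its *accuracy* is the probability that the guess is right. The learner need not produce a QAL model. This class includes variational classifiers that run the box once per prediction and are trained by parameter shifts or finite differences.

## A hard family of tasks

Fix $\epsilon\in(0,1/10)$. Throughout, $n$ is sufficiently large in terms of $\epsilon$. Let $\delta$ be the power of two in $(\epsilon/32,\epsilon/16]$, and let $k$ be the least power of two with $k\ge2112/(\delta\epsilon^2)$. Set
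$$s=d/k,\qquad h=\delta d/2 .$$
Let $\Lambda$ be the rank-$s$ projector that tests whether qubits $2,\dots,1+\log_2k$ are all zero. Let $J$ project onto the last $2h$ basis vectors, and let $X$ flip the first qubit.

A task is specified by a hidden unitary $U\in\mathrm U(d)$. An example is drawn by choosing independent uniform bits $y,\zeta$ and a Haar-random $W\in\mathrm U(2h)$, and setting
$$U(x)=\big[X^y\Lambda+X^\zeta(I-\Lambda)\big]\;U\;(I_{d-2h}\oplus W). \tag{1}$$
The label is thus visible only when the output lies in the range of $\Lambda$. Different examples share $U$ but fluctuate on a fraction $\delta$ of the input space. Every run of a given example applies the same unitary.

Let $K=U^\dagger\Lambda\Pi_0U$. The family $\mathcal F$ consists of the tasks with $\operatorname{Tr}(KJ)\le\delta s$, which holds for all but a vanishing fraction of unitaries $U$. These tasks are easy for QAL (Supplementary Sec. II).

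**Theorem 1.** *Every task in $\mathcal F$ is $(\epsilon/4,p)$-heavy-tailed with $p=1/(4k)=\Theta(\epsilon^3)$. Run QAL from the maximally mixed state for $T=\lfloor2\epsilon^{-1}\ln(1/p)\rfloor$ steps, with learning rate one and a fresh example at each step. All post-selections succeed with probability at least $p^3$. Conditioned on success, the accuracy is at least $1-\epsilon$.*

## Optimal lower bound and physical explanation

Our main result is the following (Supplementary Secs. III–V).

**Theorem 2.** *There is a universal constant $c>0$ with the following property. Suppose that an $(N,R)$ forward-only learner satisfies one of two conditions:*

*(a) $R\le c\,\epsilon\,2^n$ and $NR\le c\,\epsilon^6\,4^n$;*

*(b) it makes at most $c\,\epsilon^2\,2^n$ runs in total.*

*Then its accuracy is at most $1/2+\epsilon$ on some task in $\mathcal F$.*

The role of $R$ has a physical explanation. Prepare $d$ particles in the totally antisymmetric state, a filled Fermi sea. Applying a unitary to all but one of them is equivalent, up to a phase, to applying its inverse to the last one [11]. A learner that can run one example $d-1$ times therefore obtains a backward-evolved state.

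The fluctuation $W$ prevents the learner from assembling such a sea out of many examples. The proof shows that without a nearly filled sea, order $d^2$ runs are needed to steer an output into the range of $\Lambda$.

## A threshold in data reuse

For fixed $\epsilon$, both parts of Theorem 2 are tight (Supplementary Sec. II).

**Theorem 3.** *Forward-only learners achieve the following.*

*(a) On every $(\alpha,p)$-heavy-tailed task, accuracy $1-\alpha-\epsilon$ with $R=1$ and $N=O(4^n/(p\epsilon^2))$.*

*(b) On $\mathcal F$, accuracy $1-\epsilon$ with any $R\ge1$ and $N=\lceil C_\epsilon4^n/R\rceil$, where $C_\epsilon$ depends only on $\epsilon$.*

*(c) On $\mathcal F$, accuracy $1-\epsilon$ with $R=2^n-1$ and $N=\lceil2k\ln(2/\epsilon)\rceil$.*

For fixed $\epsilon$, the cost of learning $\mathcal F$ is therefore:

| Access to each training example | Examples | Total runs |
|---|---|---|
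| One forward and one backward run (QAL) | $O(1)$ | $O(1)$ |
| $R\le c\epsilon2^n$ forward runs | $\Theta(4^n/R)$ | $O(4^n)$ |
| $R\ge2^n-1$ forward runs | $O(1)$ | $\Theta(2^n)$ |

As $R$ grows by a constant factor, the number of examples needed drops from $\Theta(2^n)$ to a constant.

## Discussion and outlook

For black-box data, the backward run cannot be removed from QAL at polynomial cost, even under the heavy-tail assumption.

The proof has two further consequences. First, Ref. [1] motivates heavy tails by a model with one random projector per class. If the two classes are independent Haar-random unitaries, Lemma S1 shows that a state prepared with $q<d$ forward runs has expected accuracy at most $(d/2+q)/(d-q)$. Second, suppose that one input qubit of a Haar-random unitary is always initialized to $|0\rangle$. Theorem S1 then shows that the output of the $q$th forward run lies in a given $s$-dimensional subspace with probability at most $132(s+\sqrt q)/d$, with no restriction on reuse.

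Our bounds have limits. They do not apply to classical data with a known encoding circuit. The hard unitaries are Haar-random and do not have short circuits. We allow one run of the test example, and we have not optimized the dependence on $\epsilon$. The behavior for $c\epsilon2^n<R<2^n-1$ remains open.

## Methods

After forward runs, the state of a learner is a polynomial in the entries of $U$, and it decomposes into components labeled by Young diagrams. This viewpoint is standard in the study of unitary oracles [10, 12, 13]. We call a diagram *tall* if it has more than $d-h$ rows. Tall diagrams describe nearly filled Fermi seas.

For the other diagrams, we pass to highest-weight vectors and fix the first $\sqrt q$ columns of $U$, where $q$ is the number of runs. What remains has short rows and obeys a deterministic bound. This step resembles presampling for random oracles [14]. The fixed columns are controlled by an exponential weight that no forward run can increase, in the spirit of the multiplicative adversary method [15].

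Finally, we show that the fluctuations make tall diagrams exponentially unlikely. This uses a counting argument in the style of compressed oracles [16].

---

# Supplementary Information

## I. Theoretical background

### A. Polynomials and Young diagrams

A Young diagram $\lambda$ has $|\lambda|$ boxes and $\ell(\lambda)$ rows. The box in row $i$ and column $j$ has *content* $j-i$. We write $(a)_\lambda$ for the product of $a+\text{content}$ over all boxes.

Let $(\pi_\lambda,\mathcal V_\lambda)$ be the irreducible representation of a unitary group with highest weight $\lambda$. A vector has *type* $\lambda$ if it lies in the corresponding isotypic component. Polynomials never involve complex conjugates. We use the following standard facts [17, 18].

**(F1)** Under left and right multiplication by unitaries, the polynomials in the entries of an $a\times b$ matrix $z$ decompose as $\bigoplus_\lambda\mathcal V_\lambda\otimes\mathcal V_\lambda$, over $\ell(\lambda)\le\min(a,b)$. Left and right types therefore agree.

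**(F2)** If $\mathcal V_\nu$ occurs in $\mathcal V_\kappa\otimes\mathcal V_\mu$, for diagrams $\kappa$ and $\mu$, then $\kappa\subseteq\nu$. If $\mathcal V_\kappa$ occurs in the restriction of $\mathcal V_\nu$ from $\mathrm U(d)$ to $\mathrm U(a)$, then $\kappa\subseteq\nu$ and $\ell(\nu)\le\ell(\kappa)+d-a$.

**(F3)** For any highest weight $\lambda\in\mathbb Z^b$, the space $\mathcal V_\lambda\otimes\mathbb C^b$ is a direct sum of spaces $\mathcal V_{\lambda+e_i}$. The *content operator* $C=\sum_{j,j'}\pi_\lambda(E_{jj'})\otimes E_{j'j}$ acts on $\mathcal V_{\lambda+e_i}$ as $\lambda_i-i+1$, the content of the added box.

**(F4)** For $a\ge b$, a standard complex Gaussian $a\times b$ matrix factors as $G=VY^{1/2}$. Here $V$ is a Haar isometry, and $Y$ is independent of it, with density proportional to $(\det Y)^{a-b}e^{-\operatorname{Tr}Y}$. For every real $a>b-1$, this density has normalizing integral proportional to $\prod_{i=1}^b\Gamma(a-i+1)$, and $\mathbb E\,\pi_\lambda(Y)=(a)_\lambda I$.

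Write $|f|$ for a pointwise norm, $\|f\|^2=\mathbb E|f(V)|^2$ and $\|f\|_G^2=\mathbb E|f(G)|^2$. By (F4),
$$\|f\|_G^2=(a)_\lambda\|f\|^2\qquad\text{for $f$ of type }\lambda. \tag{S1}$$
In the Gaussian inner product, the adjoint of multiplication by $z_{li}$ is $\partial_{li}=\partial/\partial z_{li}$.

### B. States of an algorithm

We purify all operations. Before a call to $V$, the state is a polynomial $\Psi(V)$ with values in $\mathbb C^b\otimes\mathcal W$, where $\mathbb C^b$ is the input register and $\mathcal W$ is the workspace.

The *joint action* of $g\in\mathrm U(b)$ is $(g\Psi)(V)=g\,\Psi(Vg)$. If $\Psi$ has joint type $\nu$, then every entry of $V\Psi$ is a polynomial of type $\nu$.

A controlled call acts separately on orthogonal branches. All quantities that we track are additive over these branches.

## II. Upper bounds

For Haar-random $U$, the variable $\operatorname{Tr}(KJ)$ has mean $\delta s/2$. The second-moment formula for Haar unitaries bounds its variance by $(d/4)^2/(d^2-1)\le1$. By Chebyshev's inequality,
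$$\Pr_U[\text{the task is not in }\mathcal F]\le4/(\delta s)^2. \tag{S2}$$

Fix a task in $\mathcal F$. Put $\widetilde W=I\oplus W$ and $A=(I-J)K(I-J)$. Equation (1) gives $U(x)^\dagger\Lambda\Pi_yU(x)=\widetilde W^\dagger K\widetilde W$. Averaging over $W$ removes the off-diagonal blocks, so
$$\bar P\succeq\mathbb E\,\widetilde W^\dagger K\widetilde W\succeq A. \tag{S3}$$
The operator $A$ has rank at most $s/2$, eigenvalues in $[0,1]$, and trace at least $(1-2\delta)s/2$. Hence at least $s/4$ of its eigenvalues are at least $1-4\delta$, and $\operatorname{Tr}A^2\ge(1-2\delta)^2s/2$.

*Proof of Theorem 1.* The heavy tail follows from (S3) and $4\delta\le\epsilon/4$.

Let $\mathcal M(\rho)=\mathbb E\,P_x\rho P_x$ and $S_T=\operatorname{Tr}\mathcal M^T(I)/d$. The success probability is $S_T$, and the conditional accuracy is $S_{T+1}/S_T$.

For $\rho\succeq0$ we have $\mathcal M(\rho)-\bar P\rho\bar P=\mathbb E(P_x-\bar P)\rho(P_x-\bar P)\succeq0$. Thus
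$$S_T\ge\operatorname{Tr}\bar P^{2T}/d\ge p(1-\epsilon/4)^{2T}\ge p^3 .$$
The map $\mathcal M$ is an average of orthogonal projections in the Hilbert–Schmidt inner product. So the numbers $S_T$ are the moments of a probability measure on $[0,1]$, and
$$S_{T+1}/S_T\ge S_{T+1}^{1/(T+1)}\ge p^{1/(T+1)}(1-\epsilon/4)^2\ge1-\epsilon.\qquad\square$$

*Proof of Theorem 3.* (a) Run each box on half of a maximally entangled state. Keep the other half if the label qubit shows $y$. With probability $1/2$, this produces a copy of $\sigma=\bar P^{\mathsf T}/\operatorname{Tr}\bar P$.

From $L$ copies, tomography gives an estimate with $\mathbb E\|\hat\sigma-\sigma\|_F^2\le4d/L$ [19]. Output the normalized projector onto the top $\lceil pd\rceil$ eigenvectors of $\hat\sigma^{\mathsf T}$. Its Frobenius norm is at most $(pd)^{-1/2}$, so its expected accuracy is at least
$$1-\alpha-2\operatorname{Tr}\bar P\,\sqrt{4d/L}\,(pd)^{-1/2}=1-\alpha-2d/\sqrt{pL}.$$
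Taking $L=O(d^2/(p\epsilon^2))$ proves the claim.

(b) Use a maximally entangled state on the range of $I-J$, and keep the other half if the output passes the test $\Lambda\Pi_y$. Each run, on any example, gives a copy of $A^{\mathsf T}/\operatorname{Tr}A$ with probability at least $1/(4k)$. Repeat the argument of (a) with $A$ in place of $\bar P$, and use (S3).

(c) Apply $U(x)$ to $d-1$ registers of the totally antisymmetric state of $d$ registers, and measure them in the computational basis. Exactly one basis vector $|a\rangle$ is missing from the outcomes. It is uniformly distributed, and the last register holds $U(x)^\dagger|a\rangle$.

Accept if $|a\rangle$ lies in the range of $\Lambda\Pi_y$, which has probability $1/(2k)$. The averaged accepted state dominates $2A/s$. By (S3), its accuracy is at least $(2/s)\operatorname{Tr}A^2\ge1-\epsilon/4$. All $N$ attempts fail with probability at most $\epsilon/2$. $\square$

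## III. Steering the output into a subspace

### A. Diagrams with short rows

**Lemma S1.** *Let $V$ be a Haar $a\times b$ isometry, $\Psi$ a polynomial of joint type $\nu$, and $\Lambda$ a projector of rank $s$. Then*
$$\|\Lambda V\Psi\|^2\le\frac{s+\nu_1-1}{a-\ell(\nu)+1}\,\|\Psi\|^2 .$$

*Proof.* By left invariance, we may assume that $\Lambda$ keeps the first $s$ rows. The canonical commutation relations give
$$\|\Lambda z\Psi\|_G^2=\sum_{l\le s}\sum_{i,j}\langle\Psi_i,\partial_{li}z_{lj}\Psi_j\rangle_G=\langle\Psi,(s+C_s)\Psi\rangle_G .$$
Here $C_s$ is the content operator that couples the input register to the polynomials in the first $s$ rows. In the same way, $\|z\Psi\|_G^2=\langle\Psi,(a+C_a)\Psi\rangle_G$.

By (F2) and (F3), the eigenvalues of $C_s$ and $C_a$ on joint type $\nu$ are contents of boxes of $\nu$. They therefore lie in $[1-\ell(\nu),\nu_1-1]$.

Both $\Lambda z\Psi$ and $z\Psi$ have type $\nu$. By (S1), the ratio of their Gaussian norms equals the ratio of their Haar norms. Finally, $\|V\Psi\|=\|\Psi\|$. $\square$

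### B. A weight that forward calls cannot increase

Let $V$ be a Haar $a\times b$ isometry with $a-b=h\ge1$. Put $m=h/2$, fix a unit vector $\chi\in\mathbb C^a$, and define
$$w(V)=\big(1-|V^\dagger\chi|^2\big)^{-m}.$$
Decompose a polynomial as $f=\sum f_{\lambda\mu}$. Here $\lambda$ is its type under left multiplication by $\mathrm U(a)$, and $\mu$ is its type under the subgroup $\mathrm U(a-1)$ that fixes $\chi$.

**Lemma S2.** *We have $\mathbb Ew=\prod_{i=1}^b\frac{a-i}{a-i-m}$ and*
$$\frac{\mathbb E[w|f|^2]}{\mathbb Ew}=\sum_{\lambda,\mu}\gamma_{\lambda\mu}\|f_{\lambda\mu}\|^2,\qquad
\gamma_{\lambda\mu}=\frac{(a)_\lambda\,(a-1-m)_\mu}{(a-m)_\lambda\,(a-1)_\mu}\ge e^{-|\lambda|/h}.$$

*Proof.* The weight $w$ is invariant under $\mathrm U(a-1)\times\mathrm U(b)$, so different components remain orthogonal. Assume that $f=f_{\lambda\mu}$ and that $\chi$ is the last basis vector.

Let $G_1$ consist of the first $a-1$ rows of $G$, and put $D=\det(G_1^\dagger G_1)^{-m}$. We compute $\mathbb E[D|f(G)|^2]$ in two ways.

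Weighting by $D$ changes the parameter of $G_1^\dagger G_1$ in (F4) from $a-1$ to $a-1-m$. Since $f$ has type $\mu$ in $G_1$,
$$\mathbb E[D|f(G)|^2]=\mathbb E[D]\,\frac{(a-1-m)_\mu}{(a-1)_\mu}\,(a)_\lambda\|f\|^2 .$$

On the other hand, $D=w(V)(\det Y)^{-m}$. The inner product weighted by $w$ is right-invariant, so $\mathbb E_V[w|f(VY^{1/2})|^2]=\langle f,\pi_\lambda(Y)f\rangle_w$. Hence
$$\mathbb E[D|f(G)|^2]=\mathbb E[(\det Y)^{-m}]\,(a-m)_\lambda\,\mathbb E[w|f|^2].$$
Taking $f=1$ gives $\mathbb Ew=\mathbb E D/\mathbb E(\det Y)^{-m}$, which is the stated product. Comparing the two expressions then gives $\gamma_{\lambda\mu}$.

For the inequality, recall that $\mu\subseteq\lambda$. For each box, put $v=a+\text{content}\ge h+1$. A box of $\lambda$ outside $\mu$ contributes $v/(v-m)\ge1$. A box of $\mu$ contributes
$$1-\frac{m}{(v-m)(v-1)}\ge1-\frac1{h+2}\ge e^{-1/h}.\qquad\square$$

Now take $a=d$ and $b=d-h$. For a polynomial $f$ in all entries of $U\in\mathrm U(d)$, define
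$$\mathcal Q_\chi(f)=\sum_{\ell(\lambda)\le d-h}\ \sum_\mu\gamma_{\lambda\mu}\|f_{\lambda\mu}\|^2 .$$
If $f$ depends only on the first $d-h$ columns, Lemma S2 gives $\mathcal Q_\chi(f)=\mathbb E[w|f|^2]/\mathbb Ew$.

**Lemma S3.** *Every state $\Phi$ reached by a forward-only algorithm satisfies $\mathcal Q_\chi(\Phi)\le1$.*

*Proof.* The initial value is one, and operations independent of $U$ preserve it. It remains to show that $\mathcal Q_\chi(U\Psi)\le\mathcal Q_\chi(\Psi)$.

Both sides are quadratic forms in $\Psi$ that are invariant under the joint action. By Schur's lemma, it suffices to compare them on a highest-weight vector $\Psi$ of weight $\nu$.

If $\nu$ is tall, the left side is zero. Otherwise, the last $h$ entries of $\nu$ vanish. Then $\Psi$ and $U\Psi$ depend only on the first $d-h$ columns. Since $|U\Psi|=|\Psi|$ pointwise, both sides equal $\mathbb E[w|\Psi|^2]/\mathbb Ew$. $\square$

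### C. The hitting bound

**Theorem S1.** *Let $\Phi=U\Psi$ be the state of an algorithm immediately after the last of at most $q$ forward calls to a Haar-random $U\in\mathrm U(d)$. Let $\Lambda$ be a projector of rank $s\ge1$ on the output of that call. Let $h$ be an integer with $\sqrt q\le h\le d/2$. If $\tau$ is the squared norm of the tall components of $\Phi$, then*
$$\|\Lambda\Phi\|^2\le\tau+66\,\frac{s+\sqrt q}{h}.$$

*Proof.* **Passing to highest weights.** Different joint types contribute orthogonally to $\Lambda\Phi$, and the tall types contribute at most $\tau$.

Write each remaining component of $\Psi$ as $\sum_je_j\otimes n_j$, where $e_j$ is an orthonormal basis of $\mathcal V_\nu$ and $n_j$ lies in the multiplicity space. Replace it by the list of vectors $v_\nu\otimes n_j$, where $v_\nu$ is a unit highest-weight vector. Call all the resulting vectors $\Psi^{(i)}$, and put $\Phi^{(i)}=U\Psi^{(i)}$.

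By Schur's lemma, this replacement preserves the total value of every invariant quadratic form. We must therefore bound $\sum_i\|\Lambda\Phi^{(i)}\|^2$, given that
$$\sum_i\|\Phi^{(i)}\|^2\le1,\qquad\sum_i\mathcal Q_\chi(\Phi^{(i)})\le1\quad\text{for every }\chi .$$
Each $\Phi^{(i)}$ has degree at most $q$ and depends only on the first $d-h$ columns.

Let $r=\lfloor\sqrt q\rfloor$. Split $U=(U_1|U_2)$ after column $r$, and split the input register accordingly:
$$\Phi^{(i)}=U_1\Psi^{(i)}_1+U_2\Psi^{(i)}_2 .$$
Given $U_1$, we have $U_2=FV$. Here $F$ is a fixed isometry onto the orthogonal complement of the columns of $U_1$, and $V$ is Haar-random in $\mathrm U(d-r)$.

**The remaining columns.** Fix $U_1$. As a function of $V$, the vector $\Psi_2^{(i)}$ is either zero or a highest-weight vector for $\mathrm U(d-r)$, of weight $\nu'=(\nu_{r+1},\nu_{r+2},\dots)$.

We have $\nu'_1\le q/(r+1)\le\sqrt q$ and $d-r-\ell(\nu')\ge h$. Moreover, $F^\dagger\Lambda F$ is dominated by a projector of rank at most $s$. Applying Lemma S1 and averaging over $U_1$ gives
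$$\sum_i\|\Lambda U_2\Psi_2^{(i)}\|^2\le(s+\sqrt q)/h. \tag{S4}$$

**The first $r$ columns.** Define the measure $d\omega=\sum_i|\Phi^{(i)}(U)|^2\,dU$, which has mass at most one. Then
$$\sum_i\|\Lambda U_1\Psi_1^{(i)}\|^2\le\int\|\Lambda U_1\|_{\rm op}^2\,d\omega .$$

Fix a unit vector $\chi$. The weight of the first $d-h$ columns factors as
$$w=\big(1-|U_1^\dagger\chi|^2\big)^{-m}\,w' .$$
Here $w'$ is the weight of Lemma S2 for the first $d-h-r$ columns of $V$ and the unit vector proportional to $F^\dagger\chi$. That isometry also has $h$ missing columns.

Put $Z_j=\prod_{i=j+1}^{d-h}\frac{d-i}{d-i-m}$, so that $\mathbb Ew=Z_0$ and $\mathbb Ew'=Z_r$. The bound on $\mathcal Q_\chi$, followed by Lemma S2 applied conditionally on $U_1$, gives
$$Z_0\ge\int w\,d\omega\ge Z_r\,e^{-q/h}\int\big(1-|U_1^\dagger\chi|^2\big)^{-m}d\omega .$$
Each factor of $Z_0/Z_r$ is at most two. Therefore
$$\int e^{m|U_1^\dagger\chi|^2}\,d\omega\le2^re^{q/h}.$$

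Choose a $1/2$-net of the unit sphere in the range of $\Lambda$, with at most $25^s$ points. Then $\|\Lambda U_1\|_{\rm op}^2\le4\max_\chi|U_1^\dagger\chi|^2$, with the maximum taken over the net. Complete $\omega$ to a probability measure by placing the missing mass at the value zero. Jensen's inequality gives
$$\int\|\Lambda U_1\|_{\rm op}^2\,d\omega\le\frac4m\ln\big(1+25^s\,2^re^{q/h}\big)\le\frac{32s+16\sqrt q}{h}, \tag{S5}$$
where we used $q/h\le\sqrt q$.

The sum $\sum_i\|\Lambda\Phi^{(i)}\|^2$ is at most twice the sum of the bounds (S4) and (S5). This proves the theorem. $\square$

## IV. Fluctuations suppress tall diagrams

Let $W_1,\dots,W_M$ be independent Haar unitaries in dimension $a=2h$. Consider an algorithm that calls each of them forward at most $R\le h/2$ times, and let $\Phi$ be its final state.

Decompose $\Phi$ into types $\kappa$ under simultaneous left multiplication of all the $W_x$. Let $\tau'$ be the squared norm of the components with $\ell(\kappa)\ge h$.

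Let $\mathsf P$ be the orthogonal projector onto polynomials in $L^2(\mathrm U(a)^M)$. For a list $\mathbf x=(x_1,\dots,x_h)$ and a unit vector $\chi\in(\mathbb C^a)^{\otimes h}$, put
$$\xi_{\mathbf x,\chi}=\big(W_{x_1}^\dagger\otimes\cdots\otimes W_{x_h}^\dagger\big)\chi\otimes\Phi .$$
The $h$ extra registers are a device for the proof, and the algorithm never touches them. We bound $\|\mathsf P\xi_{\mathbf x,\chi}\|$ from above and from below.

**Lemma S4.** *If each index $x$ occurs $u_x$ times in $\mathbf x$, then*
$$\|\mathsf P\xi_{\mathbf x,\chi}\|^2\le\prod_x\binom R{u_x}\Big(\frac{u_x}h\Big)^{2u_x}.$$

*Proof.* If some $u_x>R$, the total degree in $W_x$ is negative and both sides vanish. Assume otherwise. Attach the extra registers at the start, and follow the resulting vector $\xi$ through the algorithm.

A function on $\mathrm U(a)$ has right types $\lambda\in\mathbb Z^a$. Define the *depth* of $\lambda$ to be $\sum_i\max(0,-\lambda_i)$. Depth zero means that the function is a polynomial. Initially, the depth in $W_x$ equals $u_x$. By (F3), a call to $W_x$ either preserves this depth or lowers it by one.

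Consider a call to $W_x$. Restrict to a branch with fixed control value, fixed counters and fixed depths in the other variables. Write $u=u_x$, and let $\xi_j$ be the component of depth $j$. Let $\phi_j$ be the squared norm of the part of $W_x\xi_j$ that has depth $j-1$. We claim that
$$\phi_j\le(u/h)^2\|\xi_j\|^2. \tag{S6}$$

Let $C$ be the content operator that couples the input register to the dependence on $W_x$. Lowering the depth means adding a box to a row $i$ with $\lambda_i<0$. Such a row has $i\ge a-u+1$. So the lowered part lies in the spectral subspace $C\le-(a-u+1)$.

Let $C'$ be $C$ plus the $u$ swaps between the input register and the extra registers assigned to $x$. This is the content operator for the action $\xi(W_x)\mapsto g^{\otimes u}\xi(W_xg)$. The factor containing $\chi$ is invariant under this action, and the depth projectors commute with it. Hence $\xi_j$ has only polynomial types with at most $R$ boxes, and it lies in the spectral subspace $C'\ge-R$.

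The two spectral ranges are separated by at least $a-u+1-R\ge h$, while $\|C-C'\|\le u$. By the Davis–Kahan theorem [20, Thm. VII.3.1], the product of the two spectral projectors has norm at most $u/h$. This proves (S6).

The call is unitary and never raises the depth. It therefore maps the part of $\xi$ with depth at most $j$ to a vector of depth at most $j$, orthogonal to the image of $\xi_{j+1}$. So the new weight at depths up to $j$ is the old weight plus $\phi_{j+1}$. Equivalently, the new weight at depth $j$ is
$$\|\xi_j\|^2-\phi_j+\phi_{j+1}.$$

Let $\xi_{\mathbf t,\mathbf j}$ be the component with counters $t_x$ and depths $j_x$. By (S6) and Pascal's identity, the quantity
$$\sum_{\mathbf t,\mathbf j}\|\xi_{\mathbf t,\mathbf j}\|^2\prod_x\binom{R-t_x}{j_x}\Big(\frac{u_x}h\Big)^{2j_x}$$
does not increase under a call. It also does not increase on a branch where a counter advances and the identity is applied. It starts at the claimed bound and ends at a value of at least $\|\mathsf P\xi\|^2$. $\square$

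**Lemma S5.** *Let $\chi$ range over an orthonormal basis of the antisymmetric subspace of $(\mathbb C^a)^{\otimes h}$. Then*
$$\sum_{\mathbf x,\chi}\|\mathsf P\xi_{\mathbf x,\chi}\|^2\ge h!\,(a+R)^{-h}\,\tau' .$$

*Proof.* The left side is a nonnegative quadratic form in $\Phi$. It is invariant under right multiplication of each $W_x$, and under simultaneous left multiplication. It thus suffices to treat a scalar polynomial $f$ with right types $\lambda^x$, where $|\lambda^x|\le R$, and left type $\kappa$, where $\ell(\kappa)\ge h$.

Multiplying by $u$ conjugated entries and then applying $\mathsf P$ is the Haar adjoint of multiplying by those entries. The Gaussian adjoint is the corresponding derivative $\partial^uf$. By (S1), for $f$ of type $\lambda$ in one variable, the component of type $\lambda'\subseteq\lambda$ has squared Haar norm
$$\frac{(a)_{\lambda'}}{(a)_\lambda^2}\,\|(\partial^uf)_{\lambda'}\|_G^2\ge(a+R)^{-u}\,\frac{\|(\partial^uf)_{\lambda'}\|_G^2}{(a)_\lambda}.$$
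Applying this in each variable gives
$$\frac{\sum_{\mathbf x,\chi}\|\mathsf P\xi_{\mathbf x,\chi}\|^2}{\|f\|^2}\ge(a+R)^{-h}\,\frac{\sum\|\partial^h_\chi f\|_G^2}{\|f\|_G^2}.$$
In $\partial^h_\chi$, the row indices are contracted with $\chi$. The sum runs over $\chi$ and over all column indices of the matrix $(W_1|\cdots|W_M)$.

Let $t=|\kappa|$, and view $f$ as a symmetric tensor of order $t$. The last ratio equals $h!\binom th$ times the expectation of the projector that antisymmetrizes the first $h$ row indices. The reduced state of the row indices is permutation invariant and has type $\kappa$. That expectation is therefore $\dim(\kappa/1^h)/\dim\kappa$, where $\dim$ counts standard tableaux.

A standard tableau of shape $\kappa$ is determined by the entries in the top $h$ cells of its first column and the relative order of the other entries. Hence $\dim\kappa\le\binom th\dim(\kappa/1^h)$, and the ratio is at least $h!$. $\square$

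**Theorem S2.** *In the setting of this section,*
$$\tau'\le\big[201\,R(M+h)/h^2\big]^h .$$

*Proof.* There are $h!/\prod_xu_x!$ lists with given occupation numbers $\mathbf u$. Lemmas S4 and S5 give
$$\tau'\le(a+R)^h\binom ah\sum_{\mathbf u}\prod_x\frac1{u_x!}\binom R{u_x}\Big(\frac{u_x}h\Big)^{2u_x}.$$
Since $\binom Ru/u!\le(e^2R/u^2)^u$, each product is at most $(e^2R/h^2)^h$. There are $\binom{M+h-1}h\le(e(M+h)/h)^h$ choices of $\mathbf u$. Finally, $a+R\le5h/2$, $\binom ah\le4^h$ and $10e^3<201$. $\square$

## V. Proof of Theorem 2

Draw $U$ from the Haar measure, and reveal the bits $\zeta$ of the training examples to the learner. A training run is then a controlled call to $W_x$, a call to $U$, and a known unitary.

Let $\Phi$ be the state during the test run, just after $U$ and before the bracket in Eq. (1). It does not depend on the test label. For either value of the test bit $\zeta$, the final states for the two labels differ by $(X-I)\Lambda\Phi$. Their trace distance is at most $2|\Lambda\Phi|$. Averaging over all the randomness gives
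$$\text{accuracy}\le\tfrac12+\sqrt{\mathbb E|\Lambda\Phi|^2}. \tag{S7}$$

**Condition (a).** Put $q=NR+1$. Apply Theorem S1 with the $W_x$ fixed, and then average over them.

To bound the tall weight, note that the $W_x$ enter only through the products $U(I\oplus W_x)$. Hence
$$\Phi\big(U(I\oplus g),\,(W_x)_x\big)=\Phi\big(U,\,(gW_x)_x\big).$$
The type of $\Phi$ under right multiplication of $U$ by the subgroup $\mathrm U(2h)$ is therefore the type $\kappa$ of Sec. IV. By (F2), a tall diagram $\nu$ forces $\ell(\kappa)\ge\ell(\nu)-(d-2h)>h$.

Apply Theorem S2 with $U$ fixed and $M=N+1$, counting the test example. Together, the two theorems give
$$\mathbb E|\Lambda\Phi|^2\le\frac{66s}h+\frac{66\sqrt q}h+\Big[\frac{201R(N+1+h)}{h^2}\Big]^h .$$

The first term equals $132/(k\delta)\le\epsilon^2/16$. Recall that $h>\epsilon d/64$. For a sufficiently small universal $c$, condition (a) ensures the hypotheses $\sqrt q\le h$ and $R\le h/2$. It also makes the second term at most $\epsilon^2/16$ and the bracket at most $1/2$. For large $n$, the total is at most $\epsilon^2/4$.

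**Condition (b).** Let $q$ count all runs, including the test run. Every diagram has at most $q$ boxes. For small $c$, Lemma S1 gives
$$\mathbb E|\Lambda\Phi|^2\le\frac{s+q}{d-q}\le\frac{\epsilon^2}4 .$$

In both cases, (S7) bounds the accuracy averaged over $U$ by $1/2+\epsilon/2$. By (S2), the task lies in $\mathcal F$ with probability $1-o(1)$. So the accuracy is at most $1/2+\epsilon$ on some task in $\mathcal F$. $\square$
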